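# A Short Proof of the Regret Bound for Differentially Private Distributed Video Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhou, Wu and Jin proposed P-DAP, an algorithm by which cooperating service vendors learn to recommend videos while randomizing their selections and perturbing the rewards they share. Their main theorem bounds its regret through a long case analysis. We give a short, self-contained proof. In each context subspace we analyze only one neighbor, the owner of the best outside video, and every other neighbor is controlled by its score at the last time it is chosen. We obtain the original inequality with an explicit value of its constant $B$. This value is larger than the one suggested by the original proof, and we show that an increase is unavoidable: $B$ must contain a term of order $L\ln K/\varepsilon$.

**Index Terms.** Video recommendation, distributed online learning, contextual bandits, differential privacy, regret.

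## I. Introduction

A video service vendor in a social network has to learn from clicks which video suits which user. If its own repository has nothing suitable, it can pass the user to another vendor. The P-DAP algorithm of Zhou *et al.* [1] learns both decisions on an adaptively refined partition of the context space. Its central guarantee is the complete regret bound [1, Theorem 3], reproduced as (3) below.

Two difficulties arise in proving such a bound. First, a neighbor is itself a learner, so its past rewards need not predict its next one. Second, the privacy mechanisms disturb both the estimates and the selection made from them.

We avoid the first difficulty by never predicting a neighbor's next reward. When a neighbor is chosen for the last time, its score records how well it has served us so far, and that score is the highest among the neighbors. A lower bound for one neighbor therefore gives a lower bound for all of them. For the second difficulty, we keep every disturbance as an additive random error and take expectations at the end. Our contributions are as follows.

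- We prove the regret bound from Hoeffding's lemma and Ville's inequality, using no lemma of [1] (Theorem 1 and Corollary 1).
- We deduce sublinear regret for every sequence of contexts (Corollary 2).
- We show that (3) is false with the smallest constant that the proof in [1] allows, and that our dependence on $\varepsilon$ is necessary (Theorem 2).

Section II reviews earlier analyses, and Section III collects the tools. Section IV states the model and the target inequality. Section V describes and analyzes the algorithm, Section VI treats its geometric variant, and Section VII concludes.

## II. Related Work

Cooperative contextual bandits are due to Tekin and van der Schaar [2], [3], who introduced the training phase and coordinated partitions. Their analysis is the closest earlier one, and [1] adapts it to the private setting. It separates suboptimal from near-optimal arms and compares sample means with artificial best and worst i.i.d. processes. It then applies Markov's inequality to the number of mistakes made by each called learner. We know of no later simplification. Table I compares the proofs.

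**Table I. Ingredients of the regret proofs**

| | Arms sorted by gap | Artificial processes | Neighbors whose choices are analyzed | Privacy mechanisms |
|---|---|---|---|---|
| [2] | yes | yes | all | no |
| [1] | yes | yes | all | yes |
| This paper | no | no | one per subspace | yes |

We borrow two ideas from other settings. Bayati *et al.* [4] and Jedor *et al.* [5] analyze greedy selection by keeping the sample mean of one good arm high and paying for the total overestimation of the others. Step 2 of our proof does the same. Bounding a learner's regret at the last round in which it is played is a familiar device, used for model selection by Abbasi-Yadkori *et al.* [6], and it appears in Step 4. Lemmas 1–3 are standard estimates, proved here for completeness. Our contribution is to combine these ideas so that the case analysis disappears.

## III. Backgrounds

### A. Differential Privacy

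A randomized map is $\varepsilon$-differentially private if changing one input component changes the probability of any output event by a factor of at most $e^\varepsilon$. P-DAP uses two mechanisms from this area. Tree-based aggregation [7], [8] releases running sums with Laplace noise. The exponential mechanism [9], given scores $r_1,\dots,r_K$, draws $k$ with probability $P_k\propto e^{\eta r_k}$, where $\eta=\varepsilon/(2\Delta u)$.

**Lemma 1.** *The score drawn by the exponential mechanism falls short of the largest score by at most $\eta^{-1}\ln K$ in expectation.*

*Proof.* The shortfall $\xi_k$ of index $k$ satisfies $P_k\le e^{-\eta\xi_k}$. Hence $\sum_kP_k\xi_k\le\eta^{-1}\sum_kP_k\ln(1/P_k)\le\eta^{-1}\ln K$. ∎

### B. Online Learning

We use two classical facts.

- *Hoeffding's lemma* [10]: if $f\in[0,1]$ has mean $u$, then $\mathbb E e^{z(f-u)}\le e^{z^2/8}$ for all real $z$.
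- *Ville's inequality* [11]: a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$.

Consider rewards $f\in[0,1]$ observed one at a time, each with conditional mean $u$ given the past. A *stream* is a subsequence of these rewards in which the membership of each reward is decided before it is observed. Its *error* $e_n$ is the average of $f-u$ over its first $n$ members. We set $e_n=0$ if it has fewer than $n$ members.

**Lemma 2.** *Let $g,w>0$.*

*(a) For any $q$ streams, $\ \mathbb E\max_{k\le q}\sup_{n\ge g}|e_{k,n}|\le\sqrt{\ln(2eq)/(2g)}$.*

*(b) For any stream, $\ \mathbb E\sum_{n\ge1}(e_n-w)_+\le 1/(2w)$.*

*Proof.* For $s>0$, the running product of $e^{4s(f-u)-2s^2}$ over a stream is a supermartingale by Hoeffding's lemma. If $e_n\ge s$, it reaches $e^{2ns^2}$. Ville's inequality gives
$$\mathbb P[e_n\ge s\text{ for some }n\ge g]\le e^{-2gs^2},$$
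and the same holds for $-e_n$. The maximum in (a) therefore has second moment at most
$$\int_0^\infty\min\{1,2qe^{-2gy}\}\,dy=\frac{\ln(2eq)}{2g}.$$
The expectation in (b) is at most $\int_w^\infty\sum_{n\ge1}e^{-2ns^2}ds\le\int_w^\infty ds/(2s^2)=1/(2w)$. ∎

## IV. Problem Formulation

### A. System Model

There are $M$ vendors with $K$ videos each. In each slot $t=1,\dots,T$, every vendor receives a context in $[0,1]^d$. The contexts are arbitrary and fixed in advance. A vendor either shows one of its own videos or calls a neighbor, who then shows one of its videos. Requests within a slot are processed in a fixed order.

Given the past, video $k$ shown in context $x$ earns a reward in $\{0,1\}$ with mean $u_{k,x}$, where
$$|u_{k,x}-u_{k,x'}|\le L\|x-x'\|_2^\alpha. \tag{1}$$

We fix one vendor $i$, with contexts $x_t$. Its *arms* are its $K$ videos and its $M-1$ neighbors.

### B. Performance Metric

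Let $u_t$ be the mean reward of the video shown to the user of vendor $i$ in slot $t$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_k u_{k,x_t}-u_t\Big), \tag{2}$$
where the maximum runs over the videos of all vendors.

### C. Goal of the Analysis

Let $H_l$ be the number of level-$l$ subspaces that vendor $i$ activates by time $T$. With the parameters $m,p,A,\Gamma$ of Section V-A, Theorem 3 of [1] asserts that, for a constant $B$,
$$
\begin{aligned}
R(T)\le\sum_lH_l\Big\{&K\Big[m^{2\alpha l}\ln T+\frac{\pi^2}{3}+\frac{2Lm^{-\alpha l}}{\varepsilon}\ln(KT)\Big]\\
&+(M-1)\Big[2m^{2\alpha l}\ln T+\frac\Gamma4m^{\alpha l}+\frac{\pi^2}{3}e^K\Big(1+\frac Ka\ln T\Big)\Big]\\
&+ABm^{(p-\alpha)l}\Big\}.
\end{aligned}\tag{3}
$$
Here $a>0$ is an auxiliary quantity, bounded away from zero, whose value will not matter. The last exponent is printed with $a$ in [1], but its derivation there gives $\alpha$.

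Our goal is to prove (3) with an explicit $B$ that is independent of $T$, the level, the contexts and the particular reward functions. The inequality is trivial for $T\le2$, so we assume $T\ge3$.

## V. The Private Distributed Learning Algorithm and Its Regret

### A. Algorithm Description

A level-$l$ *subspace* is a cube of side $m^{-l}$, where $m\ge2$ is an integer. Initially only $[0,1]^d$ is active. The control functions at level $l$ are
$$G_1=\lceil m^{2\alpha l}\ln T\rceil,\qquad G_2(t)=\Big\lceil m^{2\alpha l}\lambda(t)+\frac\Gamma4m^{\alpha l}\Big\rceil,\qquad G_3(t)=\Big\lceil \frac{m^{2\alpha l}\lambda(t)}K\Big\rceil .$$
We have rounded them up because they count samples. The analysis in [1] moves between $\lambda(t)=\ln T$ and $\lambda(t)=\ln t$, and we cover both.

In slot $t$, vendor $i$ finds the active subspace $C$ containing $x_t$. All counts below refer to $C$ and start at zero.

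**Phase 1: Exploration and reward estimation.** The first applicable rule is followed.

1. If an own video has been shown fewer than $G_1$ times, show it.
2. If a neighbor has had fewer than $KG_3(t)$ *training calls* from $i$, make one. Its reward is not reported.
3. If a neighbor has had fewer than $G_2(t)$ *reported calls* from $i$, make one.

**Phase 2: Decision.** If no rule applies, $t$ is an *exploitation slot*. The *score* $\bar r_k(t)$ of an own video is its sample mean. The score of a neighbor is the noisy total reward of its reported calls divided by their number.

The vendor draws an own video by the exponential mechanism with $\Delta u=Lm^{-\alpha l}$. It compares this video with the neighbor of highest score and selects whichever has the larger score. A call made in this phase is also a reported call.

**Phase 3: Update and partition.** The counts and scores are updated. Once $C$ has received at least $Am^{pl}$ contexts, it is replaced by its $m^d$ subcubes of level $l+1$. Thus the partition depends only on the contexts.

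**Answering a call.** A called vendor keeps a separate table of counts and sample means of its videos in $C$, shared by all its callers. It shows a video with fewer than $G_3(t)$ samples if there is one. Otherwise it shows a video of highest sample mean.

**Noise.** Put $\tau=\log_2T$ and $b=(M-1)\tau/\varepsilon$. The total of the first $n$ reported rewards from neighbor $j$ in $C$ carries noise $Z_{j,n}$, a sum of at most $\tau$ independent Laplace variables of scale $b$. For a fixed $\sigma\in(0,1]$,
$$\Gamma=b\tau\ln\big((M-1)T\tau/\sigma\big).$$

The pseudocode and the proofs of [1] differ in two places, and in both we follow the proofs. First, the noise is that of [1, Lemma 5], which defines $\Gamma$. Second, a call is served in the caller's subspace, as in the proof of [1, Lemma 4] and in the coordinated partitioning of [3]. We make no claim about neighbors who ignore the caller's subspace.

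### B. Algorithm Analysis

#### 1) Regret Bound

We first check that $\Gamma$ bounds the noise and that training serves its purpose.

**Lemma 3.** *If $M\ge2$ and $T\ge8$, then in each subspace $Z=\max_{j,\,n\le T}|Z_{j,n}|$ satisfies $\mathbb EZ\le\Gamma$.*

*Proof.* A Laplace variable of scale $b$ has moment generating function equal to $4/3$ at $\pm1/(2b)$. Hence $\mathbb Ee^{\pm Z_{j,n}/(2b)}\le(4/3)^\tau\le\sqrt T$. Sum over $j$, $n$ and the sign, and apply Jensen's inequality. Since $\tau\ge3$,
$$\mathbb EZ\le2b\ln\big(2(M-1)T^{3/2}\big)\le3b\ln\big(2(M-1)T\big)\le\Gamma.\qquad∎$$

**Lemma 4.** *At a reported call in slot $t$, every video of the called vendor has at least $G_3(t)$ samples in $C$. In particular, that vendor shows a video of highest sample mean.*

*Proof.* Let $N_k$ be the called vendor's counts. The quantity $\Phi=\sum_k\min\{N_k,G_3(t)\}$ never decreases. A training call is made only while the number of training calls is below $KG_3(t)$, and it raises $\Phi$ by one unless $\Phi=KG_3(t)$ already. By induction, $\Phi$ is at least the number of training calls. At a reported call that number is at least $KG_3(t)$. ∎

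**Theorem 1.** *Let $\kappa=\sqrt{K/\lambda(3)}$ if $M\ge2$, and $\kappa=0$ if $M=1$. Then*
$$
\begin{aligned}
R(T)\le\sum_lH_l\Big\{&K\big[m^{2\alpha l}\ln T+1\big]+(M-1)\Big[2m^{2\alpha l}\ln T+\frac\Gamma4m^{\alpha l}+K+2\Big]\\
&+A\Big(4Ld^{\alpha/2}+20+5\kappa+\frac{2L\ln K}{\varepsilon}\Big)m^{(p-\alpha)l}\Big\}.
\end{aligned}\tag{4}
$$

*Proof.* If $M\ge2$ and $T\le7$, the level-0 term is at least $3\ln 3+4>T$. So we may assume that Lemma 3 applies whenever there are neighbors.

Fix a subspace $C$ of level $l$. We show that its slots contribute at most the expression in braces. Put
$$h=m^{-\alpha l},\qquad \delta=Ld^{\alpha/2}h,\qquad w=\kappa h.$$
The first slot of $C$ follows rule 1, and $C$ has at most $Am^{pl}$ further slots.

For a video $k$, let $V_k=\sup_{x\in C}u_{k,x}$. By (1), $V_k-\delta\le u_{k,x}\le V_k$ on $C$. Among the videos of all neighbors, let $v$ maximize $V_k$, and let $j^*$ be its owner. We give *every* neighbor $j$ the same value $V_j=V_v$. The largest value $\mu$ of an arm then bounds the benchmark in (2) throughout $C$.

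Let $\bar u_k(t)$ be the average of $u_s$ over the slots $s<t$ that enter the score of arm $k$. Clearly $\bar u_k(t)\le V_k$.

**Step 1: The scores are accurate.** Let $W$ be the maximum of $|\bar r_k(t)-\bar u_k(t)|$ over all $q=K+M-1$ arms and all exploitation slots of $C$, with $W=0$ if there are none.

Since $G_1\ge2$, every call occurs in a slot $t\ge3$, where $G_2(t)\ge2$. At an exploitation slot every arm has thus been sampled twice, so $t\ge2q+1$. Consequently every score rests on at least $g=h^{-2}\ln(2q+1)$ samples. Because $(2q+1)^2\ge2eq$, Lemma 2(a) bounds the expected largest sampling error by $h$. Noise adds at most $Z/G_2(t)\le4hZ/\Gamma$. By Lemma 3,
$$\mathbb EW\le5h. \tag{5}$$

**Step 2: One neighbor serves well.** Let $e_{k,n}$ be the errors of the $K$ streams in the table that $j^*$ keeps for $C$. Put
$$Y=\sup_{n\ge w^{-2}}|e_{v,n}|,\qquad Q=\sum_k\sum_{n\ge1}(e_{k,n}-w)_+ .$$
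Lemma 2 gives $\mathbb EY\le w$ and $\mathbb EQ\le K/(2w)$.

Suppose that in a reported call in slot $s$, vendor $j^*$ shows a video $k$ that has $n$ samples. The sample mean of $k$ is at most $u_s+\delta+e_{k,n}$. By Lemma 4 it is at least the sample mean of $v$. The latter is at least $V_v-\delta-Y$, because $v$ has at least $G_3(s)\ge w^{-2}$ samples. Hence
$$u_s\ge V_v-2\delta-Y-w-(e_{k,n}-w)_+ .$$
No pair $(k,n)$ occurs twice, and an exploitation slot $t$ is preceded by at least $G_2(t)\ge K/w^2$ reported calls to $j^*$. Averaging over these calls gives
$$\bar u_{j^*}(t)\ge V_{j^*}-S,\qquad\text{where } S=2\delta+Y+w+w^2Q/K .$$
If $M=1$, simply set $S=2\delta$. Since $S\ge\delta$, every own video $k$ also satisfies $\bar u_k(t)\ge V_k-S$.

Put $D=S+2W$. By (5),
$$\mathbb ED\le2\delta+\tfrac52w+10h. \tag{6}$$
We have obtained the following comparison at every exploitation slot. If $k'$ is $j^*$ or an own video, then for every arm $k$ and every $\xi\ge0$,
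$$\bar r_k(t)\ge\bar r_{k'}(t)-\xi\quad\Longrightarrow\quad\bar u_k(t)\ge V_{k'}-D-\xi. \tag{7}$$

Let $k(t)$ be the arm selected in an exploitation slot. We split its loss as
$$\mu-u_t=(\mu-V_{k(t)})+(V_{k(t)}-u_t)$$
and apply (7) once to each part.

**Step 3: The selected arm has a high value.** Let $\xi_t$ be the shortfall of the exponential mechanism in slot $t$. The score of $k(t)$ is within $\xi_t$ of the highest score of any arm. The value $\mu$ is attained by $j^*$ or by an own video, so (7) gives
$$\mu-V_{k(t)}\le\mu-\bar u_{k(t)}(t)\le D+\xi_t .$$
By Lemma 1, $\xi_t$ has conditional mean at most $2Lh\ln K/\varepsilon$ given the past.

**Step 4: The selected arms earn their values.** If $k(t)$ is an own video, then $V_{k(t)}-u_t\le\delta\le D$.

For a neighbor $j$, consider the last exploitation slot $t$ of $C$ in which it is selected, if there is one. Let $n_j$ be the number of its reported calls before $t$. In slot $t$ its score is at least that of $j^*$, and $V_j=V_{j^*}$. So (7) with $\xi=0$ gives
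$$\sum_{s}(V_j-u_s)=n_j\big(V_j-\bar u_j(t)\big)\le n_jD,$$
where the sum runs over those $n_j$ calls. Its terms are nonnegative, and it includes every exploitation call to $j$ except the last, which loses at most 1.

The slots charged $D$ in this step are distinct, and none is the first slot of $C$. Therefore the sum of $V_{k(t)}-u_t$ over all exploitation slots of $C$ is at most $Am^{pl}D+M-1$.

**Summation.** By Steps 3 and 4 and (6), the expected loss in the exploitation slots of $C$ is at most
$$M-1+Am^{pl}\Big(4\delta+5w+20h+\frac{2Lh\ln K}{\varepsilon}\Big).$$
Phase 1 occupies at most $KG_1+(M-1)\big(KG_3(T)+G_2(T)\big)$ slots, each losing at most 1. Adding the two bounds and using $\lceil y\rceil\le y+1$ gives the expression in braces in (4). ∎

**Corollary 1 (Theorem 3 of [1]).** *For $\lambda(t)=\ln T$, inequality (3) holds with*
$$B=4Ld^{\alpha/2}+25+\frac{2L\ln K}{\varepsilon}. \tag{8}$$
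*For $\lambda(t)=\ln t$, it holds with $20+5\sqrt K$ in place of $25$.*

*Proof.* Since $1\le\pi^2/3$ and $K+2\le\pi^2e^K/3$, each square bracket in (4) is at most its counterpart in (3). It remains to bound $\kappa$. We always have $\kappa\le\sqrt K$, which proves the second claim. For $\lambda(t)=\ln T$, we have $\kappa\le1$ unless $M\ge2$ and $T<e^K$. In that case the term $e^K$ in (3) already exceeds $T\ge R(T)$. ∎

**Corollary 2.** *Let $p>2\alpha$ and keep all parameters other than $T$ fixed. Uniformly over context sequences,*
$$R(T)=O\Big(T^{\frac{d+2\alpha}{d+p}}\ln T+T^{\frac{d+\alpha}{d+p}}\ln^3T+T^{\frac{d+p-\alpha}{d+p}}\Big).$$
*In particular, $p=3\alpha$ gives $R(T)=O\big(T^{(d+2\alpha)/(d+3\alpha)}\ln T\big)$.*

*Proof.* We have $H_l\le m^{dl}$. For $l\ge1$ we also have $H_l\le m^dT/(Am^{p(l-1)})$, because each split at level $l-1$ uses at least $Am^{p(l-1)}$ slots. Use the first bound when $m^l\le T^{1/(d+p)}$ and the second otherwise. Summing two geometric series gives
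$$\sum_lH_lm^{\beta l}=O\big(T^{(d+\beta)/(d+p)}\big)\qquad(0\le\beta<p).$$
Insert this and $\Gamma=O(\ln^3T)$ into (4). ∎

#### 2) The Cost of Privacy

The proof in [1] requires of $B$ no more than $B\ge2Ld^{\alpha/2}+4$. The first two terms of (8) are within an absolute factor of this value, and we have not optimized them. The third term has no counterpart in [1]. The discrepancy comes from Lemma 3 there, which multiplies a per-slot loss bound by $1/T$, the probability that the bound *fails*. No other argument can remove this term.

**Theorem 2.** *Let $d=\alpha=A=1$, $m=2$, $p=4$ and $K\ge2$, and fix $M,L,\varepsilon,\sigma$. If (3) holds with a constant $B$ for all horizons and all rewards satisfying (1), then*
$$B\ge\frac{7L\ln K}{48\,\varepsilon}.$$

*Proof.* Let $l\to\infty$, take $T=\sum_{s=0}^l16^s-1$, and let all contexts equal 0. Then $H_s\le2$ for $s\le l$, and $H_s=0$ for $s>l$. The right side of (3) is at most $\big(\tfrac{16}7B+o(1)\big)8^l$. The level-$l$ subspace containing 0 has $16^l-1$ slots, of which only $o(8^l)$ belong to Phase 1.

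Put $\gamma=2^{-l}L\ln K/\varepsilon$. Give one video of vendor $i$ the mean $(1-Lx)_+$, and give every other video in the system the mean $(1-\gamma-Lx)_+$. The good video has score 1 in every exploitation slot. Apply Lemma 2(a) with $g=4^l\ln T$, followed by Markov's inequality. With probability $1-o(1)$, all own scores are at least $1-2\gamma$ in all exploitation slots of level $l$.

Since $2\eta\gamma=\ln K$, in any exploitation slot with such scores the mechanism draws the good video with probability at most $1/(1+(K-1)/K)\le2/3$. Whenever it is not drawn, the slot loses $\gamma$. Hence
$$R(T)\ge(1-o(1))\,16^l\,\frac\gamma3=(1-o(1))\,\frac{L\ln K}{3\varepsilon}\,8^l .$$
Comparing the two bounds proves the claim. ∎

For example, $L=1$, $K=2$ and $\varepsilon=0.01$ force $B>10$, whereas $2Ld^{\alpha/2}+4=6$.

*Remark.* We neither use nor reprove the separate privacy statements [1, Theorems 4 and 5]. The first cannot hold for all pairs of contexts differing in one attribute, by an argument of Shariff and Sheffet [12]. Draw the contexts independently and uniformly from two such points that have different unique best videos. If the video shown is $\varepsilon$-differentially private in the current context, the probability of showing the best video is at most $e^\varepsilon$ times the probability of not showing it. Each slot then errs with probability at least $1/(1+e^\varepsilon)$. The regret is linear, which contradicts Corollary 2 when $p>2\alpha$.

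## VI. Geometric Differential Privacy

The geometric variant in [1] uses $\varepsilon=\varepsilon_0m^{\alpha l}$ at level $l$. Accordingly $\Gamma=\Gamma_0m^{-\alpha l}$, where $\Gamma_0$ is the value at level 0. Our proof treats each subspace separately, so (4) holds with these substitutions. The terms of a level-$l$ subspace that depend on privacy become
$$\frac{(M-1)\Gamma_0}{4}+\frac{2AL\ln K}{\varepsilon_0}\,m^{(p-2\alpha)l}.$$
This is smaller by the factor $m^{\alpha l}$ than with the uniform choice $\varepsilon=\varepsilon_0$.

## VII. Conclusion

The regret bound for P-DAP follows from the single comparison (7). Applied in each exploitation slot, it shows that the selected arm has nearly the best value. Applied at the last selection of each neighbor, it shows that this value is nearly earned. The argument gives the inequality of [1] with an explicit constant, whose term $2L\ln K/\varepsilon$ cannot in general be reduced by more than an absolute factor.

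## References

[1] P. Zhou, Y. Zhou, D. Wu, and H. Jin, "Differentially private online learning for cloud-based video recommendation with multimedia big data in social networks," arXiv:1509.00181, 2015.

[2] C. Tekin and M. van der Schaar, "Distributed online big data classification using context information," arXiv:1307.0781, 2013.

[3] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568, 2013.

[4] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," arXiv:2002.10121, 2020.

[5] M. Jedor, J. Louëdec, and V. Perchet, "Be greedy in multi-armed bandits," arXiv:2101.01086, 2021.

[6] Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan, "Regret balancing for bandit and RL model selection," arXiv:2006.05491, 2020.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

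[8] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 3, 2011.

[9] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[11] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.

[12] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," arXiv:1810.00068, 2018.
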